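# Repeated line recombination with weak truncation selection minimizes coercive convex functions in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mühlenbein, Bendisch and Voigt examined line recombination as a substitute for sampling uniformly from the selected domain, and they observed premature convergence. We prove that an algorithm of this kind can minimize every convex function with bounded level sets. An offspring is made by two successive steps of line recombination with fixed coefficients, and it is discarded if it is worse than the truncation point. There is no mutation, and no distribution is estimated. The initial population is normal, recombination multiplies the variance by $1+\gamma$ for a small inverse polynomial $\gamma$, and selection removes the fraction $\gamma^{5/2}$. With high probability the error is then reduced by a factor $\epsilon$, using a population size and a number of evaluations polynomial in the dimension, in $\ln(1/\epsilon)$ and in the logarithm of the radius of the initial level set. The degree of the polynomial is large. With the factor $1-\gamma$ and the same other parameters, the population contracts onto its starting point for every convex function.

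## 1 Introduction

Line recombination creates the offspring $z=\alpha x+(1-\alpha)y$. If $\alpha$ is fixed and the parents are drawn independently from one population, then

$$\operatorname{Cov}(z)=\big(\alpha^2+(1-\alpha)^2\big)\operatorname{Cov}(x). \tag{1}$$

Mühlenbein, Bendisch and Voigt [16] analyze a conceptual Breeder Genetic Algorithm (BGA), which alternates truncation selection with uniform sampling from the selected domain. It converges linearly on their test functions. They ask how the sampling step can be implemented, which distribution recombination generates, and how large the population has to be. In their simulations, line recombination converges prematurely if it reduces the variance. Under severe selection this also happens when the variance is increased.

Can recombination and selection alone do the work of the conceptual algorithm with a population of polynomial size? We show that they can, for all convex functions with bounded level sets, if selection is weak and recombination increases the variance slightly. Smoothness and strong convexity are not needed, and the conditioning enters only through its logarithm.

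The rule that recombination should preserve or increase the variance is a well known design principle [4, 12]. The classical theory of continuous genetic algorithms assumes an infinite population [19]. For evolution strategies, linear convergence is known under smoothness and curvature assumptions [8, 15]. Gaussian algorithms with full covariance matrices are studied on quadratic functions in [11]. Convex problems can be solved in polynomial time by random walks in shrinking domains [3], with far better exponents than ours. The sampler of [9] combines moves along lines with a Metropolis rule. Closer to our algorithm are controlled random search [18] and the Nelder–Mead method, which also use only affine combinations and comparisons. The latter can fail on a convex function of two variables [14]. We know of no earlier polynomial bound on general convex functions for a genetic algorithm without mutation.

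The proof shows that the offspring are very nearly normally distributed, even in the tail that selection removes. This gives equations for the response of the mean and the covariance. These equations have a potential function, which forces the population to adapt to the shape of the selected domain.

## 2 The line recombination BGA

We consider recombination with fixed real weights,

$$z=\sum_{i=1}^k w_ix_i,\qquad \sum_{i=1}^k w_i=1,\qquad |w_i|\le 0.7. \tag{2}$$

It preserves the mean and multiplies the covariance by the *variance factor* $v=\sum w_i^2$. Two successive steps of line recombination give such weights with $v$ near 1.

**Example 1:** Form the parents $x=(x_1+x_2)/2$ and $y=(x_3+x_4)/2$, and then $z=(1+d)x-dy$. Here $v=((1+d)^2+d^2)/2$. It passes through 1 at $d=(\sqrt3-1)/2$, where the largest weight is about $0.683$.

**Example 2:** For $z=\alpha(x_1+x_2)/2+(1-\alpha)x_3$ the factor passes through 1 at $\alpha=4/3$. The weights are then $2/3,\,2/3,\,-1/3$.

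The Line Recombination Breeder Genetic Algorithm (LRBGA) minimizes $f:\mathbb R^n\to\mathbb R$ as follows.

**LRBGA**

- **STEP0:** Set $t=0$. Draw $N$ independent points from the normal distribution $\mathcal N(0,L^{-2}I)$.
- **STEP1:** Let $\theta_t$ be the $\lceil\rho N\rceil$-th smallest fitness value. Select the points that lie in $K_t=\{x: f(x)\le\theta_t\}$.
- **STEP2:** Draw $x_1,\dots,x_k$ independently and uniformly from the selected points and form $z$ by (2). Keep $z$ if $z\in K_t$. Repeat until $N$ new points have been kept.
- **STEP3:** Replace the population by the new points, set $t=t+1$ and go to STEP1.

All parameters are expressed through one number $L$:

$$L\ge\max(n,L_0),\quad \gamma=L^{-a},\quad \rho=1-\gamma^{5/2},\quad N\ge\gamma^{-b},\quad T=\lceil\gamma^{-4}\rceil. \tag{3}$$

Here $a,b,L_0$ are sufficiently large integers that depend only on $k$.

**Theorem 1.** *Assume (2), (3) and $v=1+\gamma$. Let $f$ be convex, and let the level set $\{x:f(x)\le\max_{|y|\le1}f(y)\}$ lie in the ball $|x|\le D$. Put $f^*=\min f$. If $L\ge\max(2\ln D,\ln(1/\epsilon))$, then with probability at least $1-1/L$*

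$$\theta_T-f^*\le\epsilon\,(\theta_0-f^*),$$

*and generation $T$ is reached with at most $2N(T+1)$ function evaluations.*

With the smallest admissible $L$ and $N$, the number of evaluations is polynomial in $n$, $\ln D$ and $\ln(1/\epsilon)$. The algorithm only compares fitness values, so it runs in the same way on every strictly increasing transform of $f$.

In this range of parameters the sign of $v-1$ is decisive.

**Theorem 2.** *Assume (2), (3) and $v=1-\gamma$, and let $f$ be any convex function. With probability at least $1-1/L$, for all $t\le T$ the selected points have a mean of length at most $L^{-2}$ and a covariance matrix at most $2(1-\gamma/2)^tL^{-2}I$.*

For the proofs we rescale space by $L$, so that the initial distribution is $G=\mathcal N(0,I)$. In Sections 3 to 5, $f$ is any convex function and $v=1\pm\gamma$.

**Notation.** $O^*(x)$ denotes a quantity of norm at most $L^Cx$, where $C$ depends only on $k$ and not on $a$. We choose $a$ after all these exponents, and $L_0$ last. Hence $O^*(\gamma^\delta)\le L^{-10}$ for each fixed $\delta>0$ that occurs. Also $G(|x|>L)\le e^{-L}$, and $e^{-L}$ is smaller than every power of $\gamma$ that occurs. Matrices carry the Frobenius norm and inner product. With $\kappa=0.705$ we have

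$$|w_i|\le\kappa,\qquad |w_i|/\sqrt v\le\kappa,\qquad \sum|w_i|^3\le\kappa,\qquad \kappa^2<1/2.$$

For a signed measure $\sigma$, let $\mathcal R\sigma$ be the image of $\sigma^{\otimes k}$ under (2). We write $\sigma(g)=\int g\,d\sigma$ and $\|\sigma\|_j=\int(1+|x|)^j\,d|\sigma|$. *Standard coordinates* of a distribution $\nu$ are affine coordinates in which it has mean 0 and covariance $I$. In such coordinates put

$$Y(\nu)=\int|x|^q\,d\nu,\qquad q=20a.$$

If $Y(\nu)\le L^q$, then

$$\int_{|x|>L^2}(1+|x|)^3\,d\nu\le 8L^{6-q}\le\gamma^{19}. \tag{4}$$

We use four known facts about $G$.

- **(G1)** Let $X,Z$ be jointly normal, each with distribution $G$, and let $\operatorname{Cov}(X,Z)=\omega I$. For $p\ge1$, the $L^p$ norm of $E[\beta(X)\mid Z]$ is at most the $L^{1+(p-1)\omega^2}$ norm of $\beta(X)$ [17].
- **(G2)** The Gaussian surface area of a convex set is at most $4n^{1/4}$ [2]. So the points within distance $d$ of its boundary have measure at most $8n^{1/4}d$.
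- **(G3)** Among sets of given measure, half-spaces have the least Gaussian surface area [6].
- **(G4)** The covariance of $G$ conditioned on a convex set is at most $I$ [7].

## 3 The distribution generated by recombination

In this section the population is infinite. Selection may be any operation that raises probabilities by at most the factor $1+\eta$, where $\eta=L^3\gamma$.

**Lemma 1.** *For every distribution $\mu$ with nonsingular covariance,*

$$Y(\mathcal R\mu)\le\tfrac34Y(\mu)+C_qn^{q/2}, \tag{5}$$

*where $C_q$ depends only on $q$ and $k$. Suppose that $Y(\nu)\le L^q$ and $\mu\le(1+\eta)\nu$. Then $\|\mu-\nu\|_3=O^*(\gamma)$ in standard coordinates of $\nu$, and $Y(\mathcal R\mu)\le L^q$.*

**Proof:** Let the $X_i$ be independent standardized copies of $\mu$, and put $y_j=E|X_1|^j$. Expand $E(\sum|w_i||X_i|/\sqrt v)^q$. The terms with a single $X_i$ contribute at most $\kappa y_q$. Since $\ln y_j$ is convex in $j$, the product of moments in any other term is at most $y_1y_{q-1}\le\sqrt n\,y_q^{1-1/q}$. Young's inequality gives (5).

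In the second part $\|\mu-\nu\|_0\le2\eta$ and $|\mu-\nu|\le\nu$. So (4) bounds $\|\mu-\nu\|_3$. The means and covariances therefore differ by $O^*(\gamma)$, which gives $Y(\mu)\le1.01\,Y(\nu)$. Now use (5) and $n\le L$. □

Let $H$ be the least integer with $\kappa^H\le\gamma^{60}$. Then $H=O(\ln(1/\gamma))\le L$.

**Definition:** *Distributions $\nu_0,\dots,\nu_h$ with $1\le h\le H$ form a weakly selected sequence if*

- *$Y(\nu_0)\le L^q$,*
- *$\nu_j=\mathcal R\mu_j$ for distributions $\mu_j\le(1+\eta)\nu_{j-1}$,*
- *$h=H$, or $\nu_0$ is normal.*

For $h=H$ the distribution $\nu_0$ may be discrete. This will allow us to start from a finite population.

Fix such a sequence and use standard coordinates of $\nu_h$. By Lemma 1, all $\mathcal R^i\nu_j$ with $0\le i\le H$ satisfy $Y\le L^q$. Their means and covariances are within $O^*(\gamma)$ of $0$ and $I$.

Let $\nu_j^*$ and $\mu_{j+1}^*$ be the convolutions of $\nu_j$ and $\mu_{j+1}$ with $\mathcal N(0,\gamma^8v^{j-h}I)$. This smoothing is used only in the analysis. It preserves the relations $\nu_j^*=\mathcal R\mu_j^*$ and $\mu_j^*\le(1+\eta)\nu_{j-1}^*$.

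The next proof combines two classical views of the central limit theorem: linearization at the normal fixed point [13], and Zolotarev's ideal metric [21].

**Lemma 2.** *We have $\|\nu_j^*-G\|_0=O^*(\gamma)$ for $j\ge H/2$. If $\nu_0$ is normal, this holds for all $j$.*

**Proof:** *Contraction near a normal distribution.* The measure $\mathcal R^i\sigma$ is the convolution of $k^i$ scaled copies of $\sigma$. The scale factors $W$ satisfy $|W|\le\kappa^i$, $\sum W^2=v^i$ and $\sum|W|^3\le\kappa^i$.

Let $G'$ be normal with parameters within $O^*(\gamma)$ of those of $G$. Let $\delta$ be a signed measure whose moments of orders $0,1,2$ vanish. If $i\ge1$, $k^i=O^*(1)$ and $k^i\|\delta\|_3\le1$, then

$$\|\mathcal R^i(G'+\delta)-\mathcal R^iG'\|_3\le L^{C_0}\big(\kappa^i\|\delta\|_3+k^{2i}\|\delta\|_3^2\big) \tag{6}$$

with an absolute constant $C_0$.

To prove (6), expand the convolution and merge the normal factors in each term. The norm $\|\cdot\|_3$ is submultiplicative, so the terms with two or more factors $\delta$ give the second summand. In a term with one factor $\delta$, the normal factor has a density $\psi$ with covariance between $I/3$ and $2I$. The difference between $\psi(\cdot-y)$ and its Taylor polynomial of degree two in $y$ has norm at most $L^{C_0}|y|^3$. For $|y|\le1$ this follows from the integral remainder, and for $|y|>1$ by estimating the terms separately. Put $y=Wx$ and integrate against $\delta(dx)$. The polynomial drops out, and summation over $W$ gives the first summand.

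Let $l$ be the least integer with $\kappa^l\le L^{-C_0-10}$. Then $k^l=O^*(1)$ and $l\le H/2$. Since $\mathcal R$ is monotone on positive measures,

$$\nu_j\le(1+\eta)^{k+\dots+k^i}\,\mathcal R^i\nu_{j-i}=(1+O^*(\gamma))\,\mathcal R^i\nu_{j-i}\qquad(i\le\min(l,j)). \tag{7}$$

With (4) this gives $\|\nu_j-\mathcal R^i\nu_{j-i}\|_3=O^*(\gamma)$.

*A comparison sequence.* Let $G_j$ be the normal distribution with the mean and covariance of $\nu_j$. Put $p_0=G_0$. For $j>0$ let $i$ be the largest multiple of $l$ with $i<j$, and put

$$p_j=\mathcal R^{j-i}p_i+(\nu_j-\mathcal R^{j-i}\nu_i).$$

The signed measure $p_j$ has the same moments of orders $0,1,2$ as $\nu_j$. Along the multiples of $l$, (6) gives by induction

$$\|p_{i+l}-G_{i+l}\|_3\le\tfrac12\|p_i-G_i\|_3+O^*(\gamma).$$

One further use of (6) shows $\|p_j-G_j\|_3=O^*(\gamma)$ for every $j$.

*Forgetting the start.* For a signed measure $\sigma$ with vanishing moments of orders $0,1,2$, let $\zeta(\sigma)$ be the supremum of $|\sigma(g)|$ over all $g$ whose third directional derivatives are bounded by 1. Then $\zeta(\sigma)\le\|\sigma\|_3$. Scaling space by $W$ multiplies $\zeta$ by $|W|^3$, and $\zeta(\sigma*\sigma')\le\zeta(\sigma)\|\sigma'\|_0$.

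We have $\nu_j-p_j=\mathcal R^{j-i}\nu_i-\mathcal R^{j-i}p_i$ and $\|p_i\|_0^{k^l}\le2$. Exchanging the factors one at a time gives

$$\zeta(\nu_j-p_j)\le2\kappa^{j-i}\zeta(\nu_i-p_i).$$

So $\zeta(\nu_j-p_j)=O^*(\kappa^{j/2})$, which is $O^*(\gamma^{15})$ for $j\ge H/2$. It is zero if $\nu_0$ is normal. The smoothing turns a function bounded by 1 into one with third derivatives $O(\gamma^{-12})$. After smoothing, $\nu_j$ and $p_j$ therefore differ by $O^*(\gamma^3)$ in $\|\cdot\|_0$. The lemma follows. □

Selection itself acts on a mass of order $\gamma$, so we need errors of smaller order.

**Theorem 3.** *There is a constant $0<c\le1/6$ with the following property. Let $\nu=\nu_h$ be the last term of a weakly selected sequence, in its standard coordinates. For convex sets $K'\subset K\subset\mathbb R^n$ and $A=K\setminus K'$,*

$$\tfrac12G(A)-O^*(\gamma^{2+c})\le\nu(A)\le2G(A)+O^*(\gamma^3). \tag{8}$$

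*If $G(K^c)\le\eta$, then for every monomial $g$ of degree at most two*

$$\int_{K^c}g\,d\nu=\int_{K^c}g\,dG+O^*(\gamma^{1+c}). \tag{9}$$

**Proof:** We first show, for every measurable $\varphi$ with values in $[0,1]$,

$$\nu_h^*(\varphi)\le(1+O^*(\gamma))\,G(\varphi)+O^*(\gamma^3), \tag{10}$$

$$\nu_h^*(\varphi)\ge G(\varphi)-O^*(\gamma^{2/3})\sqrt{G(\varphi)},\qquad \nu_h^*(\varphi)\ge\tfrac12G(\varphi)-O^*(\gamma^{2+c}). \tag{11}$$

*Upper bound.* If the parameters of a normal distribution are within $O^*(\gamma)$ of those of $G$, its density is at most $1+O^*(\gamma)$ times that of $G$ on the ball $|x|\le L$. Its mass outside the ball is at most $e^{-L}$. If $h<l$, then $\nu_0$ is normal, and this remark and (7) prove (10).

Let $h\ge l$. By Lemma 2 the positive part $\delta$ of $\nu_{h-l}^*-G$ has mass $O^*(\gamma)$. By (4), at most $\gamma^4$ of it lies outside the ball of radius $3L^2$. By (7),

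$$\nu_h^*\le(1+O^*(\gamma))\,\mathcal R^l(G+\delta).$$

The expansion of the right side has three kinds of terms.

- The term $\mathcal R^lG$ is covered by the remark above.
- The terms with at least three factors $\delta$, or with a point of $\delta$ outside the ball of radius $3L^2$, have total mass $O^*(\gamma^3)$.
- The remaining terms have total mass $O^*(\gamma)$. Since $|W|\le L^{-10}$, they are mixtures of distributions $\mathcal N(m,\lambda I)$ with $|m|,|\lambda-1|\le L^{-7}$. Each of these has at most twice the density of $G$ on $|x|\le L$, and mass at most $e^{-L}$ outside.

This proves (10).

*Lower bounds.* By Lemma 2, $\mu_h^*$ is within $O^*(\gamma)$ of $G^\circ=\mathcal N(0,I/v)$ in $\|\cdot\|_0$. So $\mu_h^*\ge(1-\beta)G^\circ$ for a function $0\le\beta\le1$ with $G^\circ(\beta)=O^*(\gamma)$. Let the $X_i$ be independent with distribution $G^\circ$. Then $Z=\sum w_iX_i$ has distribution $G$. With $B(Z)=\sum_iE[\beta(X_i)\mid Z]$ we get

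$$\nu_h^*(\varphi)\ge E\Big[\varphi(Z)\prod_i(1-\beta(X_i))\Big]\ge E\big[\varphi(Z)\max(0,1-B(Z))\big].$$

For fixed $p$, (G1) gives

$$E\,B(Z)^p=O^*\big(\gamma^{p/(1+(p-1)\kappa^2)}\big).$$

The case $p=2$ and the Cauchy–Schwarz inequality give the first bound in (11). For large $p$ the exponent approaches $1/\kappa^2>2$. Hence $\Pr(B(Z)>1/2)=O^*(\gamma^{2+c})$ for some $0<c\le1/6$. This gives the second bound.

*Removing the smoothing.* Let $X$ have distribution $\nu$ and let $X^*$ be the smoothed point. Except with probability $e^{-L}$ we have $|X-X^*|\le\gamma^3$. By (10) and (G2), $X^*$ lies within $\gamma^3$ of the boundary of a given convex set with probability $O^*(\gamma^3)$. So the set contains both points or neither, except with probability $O^*(\gamma^3)$. Now (8) follows from (10) and (11).

With (4), the same coupling shows that smoothing changes the left side of (9) by $O^*(\gamma^3)$. Apply (10) and the first bound in (11) to the positive and negative parts of $g\,1_{K^c}1_{|x|\le3L^2}/(9L^4)$. The errors are $O^*(\gamma^{7/6})$, which proves (9). □

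## 4 Finite populations

Let $P_t$ be the empirical distribution of generation $t$ of LRBGA, and put

$$\mu_t=P_t(\,\cdot\mid K_t),\qquad \nu_t=\mathcal R\mu_t,\qquad \pi_{t+1}=\nu_t(\,\cdot\mid K_t).$$

Given the past, generation $t+1$ consists of $N$ independent points from $\pi_{t+1}$. With $\nu_{-1}=G$ and $K_{-1}=\mathbb R^n$ this also holds for $t=-1$. The sets $K_t$ decrease.

We replace conditioning by an operation that uses a bounded number of points. Let $S_\theta\sigma$ be the distribution of the first among $r$ independent points from $\sigma$ that satisfies $f\le\theta$, or of the last point if none does. If $s=\sigma(f>\theta)<1$, then

$$S_\theta\sigma\le\frac{\sigma}{1-s},\qquad \|S_\theta\sigma-\sigma(\,\cdot\mid f\le\theta)\|_0\le2s^r. \tag{12}$$

A *pedigree of depth $j$* is a composition $\Phi=\mathcal RS_{\vartheta_j}\cdots\mathcal RS_{\vartheta_1}$ with arbitrary thresholds. Then $\Phi\sigma$ is the distribution of a function of $(kr)^j$ independent points from $\sigma$. Since $H=O(\ln(1/\gamma))$, we can fix $r$, depending only on $k$, such that

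$$(kr)^H\gamma^{r/2}\le\gamma^6. \tag{13}$$

The thresholds of the algorithm depend on the sample, so we need an estimate that is uniform in them.

**Lemma 3.** *Let $P$ be the empirical distribution of $N\ge\gamma^{-b}$ independent points from $\pi$. Fix $0\le j\le H$ and a function $g$ with $|g|\le4L^4$. Then*

$$E\sup_{\Phi,\theta}\big|(\Phi P-\Phi\pi)(g\,1_{f>\theta})\big|\le\gamma^{12},$$

*where $\Phi$ ranges over the pedigrees of depth $j$ and $-\infty\le\theta<\infty$.*

**Proof:** Put $M=(kr)^j$. The quantity $\Phi P(g1_{f>\theta})$ is the average of a bounded kernel over all $M$-tuples of sample points. Omitting the tuples with a repeated index changes it by $O^*(M^2/N)$. As in [10], what remains is the mean, over all permutations of the sample, of an average over $N'=\lfloor N/M\rfloor$ disjoint tuples. By convexity of the supremum it suffices to treat one such average. Its terms are independent.

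Every point that can occur in the pedigree of a tuple belongs to a list of at most $(H+1)M^M$ linear combinations of its entries. The list does not depend on the thresholds. The value of the kernel is determined by comparing the fitness of these points with at most $H+1$ thresholds. So for a given sample the vector of the $N'$ kernel values takes at most

$$J=\big(N(H+1)M^M+1\big)^{H+1}$$

different values. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by

$$O^*\big(\sqrt{\ln(2J)/N'}\big)=O^*\big(\sqrt{M^3\ln N/N}\big).$$

Since $M$ is at most a fixed power of $1/\gamma$, a large constant $b$ gives the result. □

The *test functions of time $t$* are the constant 1 and the monomials of degrees one and two multiplied by $1_{|x|\le2L^2}$, in standard coordinates of $\nu_t$. We call generation $t+1$ *regular* if the following hold.

- **(R1)** For $P=P_{t+1}$ and $\pi=\pi_{t+1}$, the supremum in Lemma 3 is at most $\gamma^5$, for all $j\le H$ and all test functions of the times $\max(-1,t-H),\dots,t$.
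- **(R2)** In standard coordinates of $\nu_t$ we have $\int_{|x|>L^2}|x|^2\,dP_{t+1}\le\gamma^4$.
- **(R3)** The generation is produced with at most $2N$ evaluations.

Suppose that the covariances up to time $t$ are nonsingular, $Y(\nu_t)\le L^q$ and $\nu_t(K_t)\ge0.99$. Then, given the past,

$$\Pr(\text{generation } t+1\text{ is not regular})\le\gamma^6. \tag{14}$$

For (R1) and (R2) this follows from Lemma 3, (4) and Markov's inequality. For (R3) it is a binomial tail bound.

**Lemma 4.** *Let the generations $0,\dots,t$ be regular, and let $Y(\nu_j)\le L^q$ for $j\le t$. For all $j<t$, assume that $\nu_j(K_{j+1}^c)\le3L^2\gamma$, and that $\nu_{j+1}$ has mean and covariance within $O^*(\gamma)$ of $0$ and $I$ in standard coordinates of $\nu_j$. Then (8) and (9) hold for $\nu=\nu_t$, whenever $K$ and $K'$ are level sets of $f$ or $\mathbb R^n$.*

**Proof:** The case $t=-1$ is trivial. Otherwise let $t_0=\max(-1,t-H)$, and define

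$$\tilde\nu_{t_0}=\nu_{t_0},\qquad \tilde\nu_{j+1}=\mathcal RS_{\theta_{j+1}}\tilde\nu_j.$$

Fix $t_0\le i\le t$. Let $\Phi_j$ be the pedigree with the thresholds $\theta_{j+1},\dots,\theta_i$. Then

$$\nu_i-\tilde\nu_i=\sum_{j=t_0}^{i-1}\big(\Phi_{j+1}\mathcal R\mu_{j+1}-\Phi_j\nu_j\big).$$

The distributions $P_{j+1}$, $\nu_j$ and $\pi_{j+1}$ all give mass at most $\gamma^{1/2}$ to $K_{j+1}^c$. Conditioned on $K_{j+1}$, the first becomes $\mu_{j+1}$ and the other two coincide. By (12) and (13), the $j$-th summand is therefore within $6\gamma^6$ of $\Phi_jP_{j+1}-\Phi_j\pi_{j+1}$ in $\|\cdot\|_0$. Now (R1) gives

$$|(\nu_i-\tilde\nu_i)(g\,1_{f>\theta})|\le\gamma^4 \tag{15}$$

for every $\theta$ and every test function $g$ of time $t_0$.

In particular $\tilde\nu_j(K_{j+1}^c)\le4L^2\gamma$ for $t_0\le j<t$. By (12), $\tilde\nu_{t_0},\dots,\tilde\nu_t$ is a weakly selected sequence, and Theorem 3 applies to $\tilde\nu_t$.

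In standard coordinates of $\nu_{t_0}$, both $\nu_t$ and $\tilde\nu_t$ have mean and covariance within $O^*(\gamma)$ of $0$ and $I$. By (4), the cutoff in the test functions can thus be removed from (15) at a cost $O^*(\gamma^4)$. Taking $\theta=-\infty$ shows that the two means and covariances agree up to $O^*(\gamma^4)$. The corresponding normal distributions then agree up to $O^*(\gamma^4)$ in $\|\cdot\|_3$. So (8) and (9) carry over from $\tilde\nu_t$ to $\nu_t$. □

## 5 The response to selection

For a closed convex set $K$ put

$$u=\int_Kx\,dG,\qquad V=\int_K(xx^\top-I)\,dG. \tag{16}$$

To first order, these are the changes of the mean and the covariance when a normal population is restricted to $K$. The next lemma shows that $K$ cannot be much larger than the population if the mean hardly moves and the variance lost is about $\gamma$ in every direction.

**Lemma 5.** *Let $s=G(K^c)\le1/10$.*

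*(a) We have $-\operatorname{tr}V\ge s$.*

*(b) If $|u|\le\gamma/(8L)$ and $\|V+\gamma I\|\le\gamma/2$, then $K$ lies in the ball of radius $16L^2$.*

**Proof:** Let $\xi(x)$ be the outer unit normal and $\sigma$ the Gaussian surface measure of $\partial K$. The divergence theorem gives

$$u=-\int\xi\,d\sigma,\qquad V=-\int\xi\,x^\top d\sigma.$$

The set $K$ contains the unit ball, because otherwise $K^c$ would contain a half-space of measure greater than $1/10$. So $\xi\cdot x\ge1$ and $-\operatorname{tr}V\ge\sigma(\partial K)$. A half-space of measure $s\le1/10$ has surface area at least $s$. Thus (G3) proves (a).

For (b), let $Re\in K$ with $|e|=1$ and $R>0$. Convexity gives $R\,\xi\cdot e\le\xi\cdot x$ on $\partial K$. Also $\int\xi\cdot x\,d\sigma=-\operatorname{tr}V\le2n\gamma$. Hence

$$\int|\xi\cdot e|\,d\sigma=2\int\max(0,\xi\cdot e)\,d\sigma+u\cdot e\le\frac{4n\gamma}{R}+\frac{\gamma}{8L}.$$

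A line parallel to $e$ crosses $\partial K$ transversally at most twice. Projection along $e$ therefore shows

$$\int_{|x\cdot e|>L}|\xi\cdot e|\,|x\cdot e|\,d\sigma\le Le^{-L^2/2}\le\gamma/8.$$

Together these bounds give

$$\frac\gamma2\le-e^\top Ve=\int(\xi\cdot e)(x\cdot e)\,d\sigma\le\frac{4nL\gamma}{R}+\frac\gamma4.$$

So $R\le16nL\le16L^2$. □

Let $m_t$ and $C_t$ be the mean and the covariance of $\nu_t$. Let $s_t$ be the mass that $\mathcal N(m_t,C_t)$ gives to $K_t^c$. Define $u_t$ and $V_t$ by (16) with $K=K_{t+1}$, in standard coordinates of $\nu_t$.

**Theorem 4.** *Assume (2), (3) and $v=1\pm\gamma$, and let $f$ be convex. With probability at least $1-1/L$ the following holds for all $-1\le t\le T$. Generation $t+1$ is regular, the conclusion of Lemma 4 holds, $s_t\le L^2\gamma$, and $\nu_t(K_t)\ge0.99$. In standard coordinates of $\nu_t$ we have $G(K_{t+1}^c)\le\eta$, $|u_t|+\|V_t\|=O^*(\gamma)$, and*

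$$m_{t+1}=u_t+O^*(\gamma^{1+c}),\qquad C_{t+1}=vI+V_t+O^*(\gamma^{1+c}), \tag{17}$$

$$s_{t+1}=s_t-|u_t|^2-\tfrac12\langle V_t,\,V_t+(v-1)I\rangle+O^*(\gamma^{2+c}). \tag{18}$$

**Proof:** *One generation.* Assume the hypotheses of Lemma 4 at time $t$, and $s_t\le L^2\gamma$. Both hold for $t=-1$. By (8),

$$\nu_t(K_t^c)\le2L^2\gamma+O^*(\gamma^3)\le0.01.$$

Suppose now that generation $t+1$ is regular, and write $K=K_{t+1}$. STEP1 removes at most the fraction $\gamma^{5/2}$. So (R1) with depth 0 gives

$$\nu_t(K_t\setminus K)\le\pi_{t+1}(K^c)\le2\gamma^{5/2}.$$

Hence $\nu_t(K^c)\le3L^2\gamma$. The lower bound in (8) shows

$$s':=G(K^c)=s_t+O^*(\gamma^{2+c})\le\eta. \tag{19}$$

The integrals in (16) vanish over the whole space, so $|u_t|+\|V_t\|=O^*(\gamma)$.

By (R1), (R2) and (4), the first and second moments of $\mu_{t+1}$ agree with those of $\nu_t(\cdot\mid K)$ up to $O^*(\gamma^4)$. By (9), the latter are $u_t+O^*(\gamma^{1+c})$ and $I+V_t+O^*(\gamma^{1+c})$. Recombination keeps the mean and multiplies the covariance by $v$. This proves (17).

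Write $C_{t+1}=I+\Delta$. The density of $\mathcal N(m_{t+1},C_{t+1})$ with respect to $G$ is

$$1+m_{t+1}\cdot x+\tfrac12\langle\Delta,\,xx^\top-I\rangle$$

plus a remainder of norm $O^*(\gamma^2)$ in $L^2(G)$. Over $K^c$ the remainder integrates to $O^*(\gamma^2)\sqrt{s'}=O^*(\gamma^{5/2})$. So

$$s_{t+1}=s'-m_{t+1}\cdot u_t-\tfrac12\langle\Delta,V_t\rangle+O^*(\gamma^{5/2}).$$

With (17) and (19) this is (18).

If $s'<L^2\gamma/2$, then $s_{t+1}\le s'+O^*(\gamma^2)\le L^2\gamma$. Otherwise Lemma 5(a) gives $\|V_t\|\ge s'/\sqrt n\ge L^{3/2}\gamma/2$, while $\|(v-1)I\|\le L^{1/2}\gamma$. The inner product in (18) is then at least $\gamma^2$, so $s_{t+1}\le s_t\le L^2\gamma$.

All hypotheses are thus restored at time $t+1$, provided that $Y(\nu_{t+1})\le L^q$. The exponents hidden in $O^*$ do not grow with $t$. Indeed $s'\le\eta$ bounds $u_t$ and $V_t$ with an absolute exponent, and the error terms in (17) are smaller than $\gamma$.

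*The probability of failure.* Let $\mathcal E_t$ be the event that generations $0,\dots,t$ are regular and that $Y(\nu_j)\le L^q$ for all $j<t$. On $\mathcal E_{t+1}$, (17) shows

$$Y(\mu_{t+1})\le1.01\int|x|^q\,dP_{t+1},$$

where the integral is taken in standard coordinates of $\nu_t$. Given the past, its expectation is at most $Y(\nu_t)/\nu_t(K_t)$. By (5),

$$E\big[Y(\nu_{t+1});\mathcal E_{t+1}\big]\le\tfrac45E\big[Y(\nu_t);\mathcal E_t\big]+C_qn^{q/2}.$$

These expectations are therefore at most $C_q'L^{q/2}$ for all $t$. By Markov's inequality, the probability that $\mathcal E_t$ holds and $Y(\nu_t)>L^q$ is at most $C_q'\gamma^{10}$. Adding this and (14) over $T+2$ generations gives less than $1/L$. □

## 6 Computational complexity and convergence

Fitting a normal distribution to the selected points raises the probability of the selected set [1]. Equation (18) is a version of this fact for recombination. For $v>1$ the effect competes with the growth of the variance. The balance between them resembles the position of maximal Gaussian measure [5]. It plays the role that the largest inscribed ellipsoid has in the cutting plane method of [20].

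**Proof of Theorem 1:** We work on the event of Theorem 4. The bound on the number of evaluations follows from (R3).

*The potential.* In the fixed coordinates in which $C_{-1}=I$, put

$$F_t=s_t-\frac\gamma2\ln\det C_t.$$

By (17), $\ln\det C_{t+1}-\ln\det C_t=\operatorname{tr}(V_t+\gamma I)+O^*(\gamma^{1+c})$. With (18) we obtain

$$F_{t+1}-F_t=-Q_t+O^*(\gamma^{2+c}),\qquad Q_t=|u_t|^2+\tfrac12\|V_t+\gamma I\|^2. \tag{20}$$

We have $F_{-1}=0$. For a lower bound, let $\bar\theta=\max_{|y|\le L}f(y)$ in the rescaled space. By (R1), $P_0(f>\bar\theta)\le e^{-L}+\gamma^5<1-\rho$, so $\theta_0\le\bar\theta$. Hence every $K_t$ with $t\ge0$ lies in the ball of radius $LD\le e^L$. It has probability at least $1/2$ under $\mathcal N(m_t,C_t)$, and therefore

$$\tfrac12\le(2\pi)^{-n/2}(\det C_t)^{-1/2}(2e^L)^n.$$

This gives $F_t\ge-2L^2\gamma$.

Call $t$ *balanced* if $Q_t\le\gamma^2/(64L^2)$. Let $U$ be the number of unbalanced times among $-1,\dots,T-2$. Summing (20) gives

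$$U\frac{\gamma^2}{64L^2}\le2L^2\gamma+T\cdot O^*(\gamma^{2+c}).$$

So $U\le T/2$, and at least $T/2$ of these times are balanced.

*Progress after a balanced time.* Let $t$ be balanced. By Lemma 5(b) and (17), $K=K_{t+1}$ has diameter at most $40L^2$ in standard coordinates of $\nu_{t+1}$. Let $x^*$ be a minimum point of $f$, and put

$$\theta'=\theta_{t+1}-\gamma^3(\theta_{t+1}-f^*),\qquad K'=\{f\le\theta'\}.$$

By convexity $K'$ contains $x^*+(1-\gamma^3)(K-x^*)$. So every point of $K\setminus K'$ is within $80L^2\gamma^3$ of $\partial K$. By (G2) and the upper bound in (8),

$$\nu_{t+1}(K\setminus K')=O^*(\gamma^3).$$

Now (R1) gives $P_{t+2}(f>\theta')=O^*(\gamma^3)<\gamma^{5/2}$. At least $\rho N$ points of generation $t+2$ therefore lie in $K'$. This means

$$\theta_{t+2}-f^*\le(1-\gamma^3)(\theta_{t+1}-f^*).$$

The truncation point never increases. Up to generation $T$ the error is thus multiplied by at most

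$$(1-\gamma^3)^{T/2}\le e^{-1/(2\gamma)}\le e^{-L}\le\epsilon.\qquad\square$$

**Proof of Theorem 2:** Again we work on the event of Theorem 4. By (G4),

$$V_t\preceq u_tu_t^\top/G(K_{t+1})\preceq O^*(\gamma^2)I.$$

Since $v=1-\gamma$, (17) gives $C_{t+1}\preceq(1-\gamma/2)C_t$. The selected points have covariance $C_t/v$, which proves the covariance bound.

By Lemma 5(a), $\operatorname{tr}V_t\le0$. So (18) gives $s_{t+1}\le s_t-|u_t|^2+O^*(\gamma^{2+c})$. Since $s_{-1}=0$ and $s_t\ge0$, the first $j$ values of $|u_t|^2$ sum to at most $j\cdot O^*(\gamma^{2+c})$. By the Cauchy–Schwarz inequality, the first $j$ values of $|u_t|$ sum to at most $j\cdot O^*(\gamma^{1+c/2})$.

In the fixed coordinates,

$$|m_{t+1}-m_t|\le(1-\gamma/2)^{(t+1)/2}\big(|u_t|+O^*(\gamma^{1+c})\big).$$

The first factors decrease, and their sum is at most $4/\gamma$. Summation by parts gives $|m_t|=O^*(\gamma^{c/2})\le1/L$. Undoing the rescaling completes the proof. □

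## 7 Conclusion and outlook

Recombination and truncation selection suffice to minimize convex functions with bounded level sets in polynomial time. Under weak selection, the offspring of repeated line recombination fall into the level sets of the fitness as a normal distribution would. The covariance of this distribution adapts to the selected domain, although the algorithm never computes it. In the parameter range (3), the variance factor considered in [16] separates success from premature convergence.

The theorem does not give a practical parameter setting. The exponents $a$ and $b$ are large, and we have not tried to reduce them. Some dependence of $v$ on the dimension is to be expected. For fixed $v>1$ and fixed $\rho$, an infinite standard normal population on $f(x)=|x|^2$ has the truncation point $n+O(\sqrt n)$. Its offspring distribution is at most $\rho^{-k}\mathcal N(0,vI)$, so only a fraction $e^{-\Omega(n)}$ of the offspring is kept.

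Three questions remain open. What is the smallest population size that suffices? Can the discarding in STEP2 be omitted? Does a similar theorem hold for a single line recombination with random $\alpha$, as simulated in [16]? Such an operator does not in general preserve normal distributions, so Section 3 does not apply to it.

## References

1. Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. In *Foundations of Genetic Algorithms XII*, 2013. arXiv:1211.3831.
2. K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 10:411–420, 1993.
3. D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51:540–556, 2004.
4. H.-G. Beyer and K. Deb. On self-adaptive features in real-parameter evolutionary algorithms. *IEEE Transactions on Evolutionary Computation*, 5:250–270, 2001.
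5. S. G. Bobkov. On Milman's ellipsoids and M-position of convex bodies. *Contemporary Mathematics*, 545:23–33, 2011.
6. C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.
7. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389, 1976.
8. A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
9. J. Goodman and J. Weare. Ensemble samplers with affine invariance. *Communications in Applied Mathematics and Computational Science*, 5:65–80, 2010.
10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
11. R. Kimura and Y. Akimoto. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
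12. H. Kita and M. Yamamura. A functional specialization hypothesis for designing genetic algorithms. In *Proc. IEEE Int. Conf. on Systems, Man, and Cybernetics*, 1999.
13. L. B. Koralov and Ya. G. Sinai. *Theory of Probability and Random Processes*. Springer, second edition, 2007.
14. K. I. M. McKinnon. Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM Journal on Optimization*, 9:148–158, 1998.
15. D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. *IEEE Transactions on Evolutionary Computation*, 28, 2024.
16. H. Mühlenbein, J. Bendisch, and H.-M. Voigt. From recombination of genes to the estimation of distributions II. Continuous parameters. In *Parallel Problem Solving from Nature IV*, LNCS 1141, pages 188–197. Springer, 1996.
17. E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.
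18. W. L. Price. A controlled random search procedure for global optimisation. *The Computer Journal*, 20:367–370, 1977.
19. X. Qi and F. Palmieri. Theoretical analysis of evolutionary algorithms with an infinite population size in continuous space, Parts I and II. *IEEE Transactions on Neural Networks*, 5:102–129, 1994.
20. S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.
21. V. M. Zolotarev. *Modern Theory of Summation of Random Variables*. VSP, Utrecht, 1997.
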